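# Complexity versus Information in Invariant Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether SAT-based invariant inference can be efficient whenever few queries would, in principle, reveal enough about the system. We fix a language of candidate invariants, given by a circuit template, and consider the problem of distinguishing systems that have an invariant in the language from unsafe systems.

The answer is positive for *transition queries*, which may relate the pre-state of a transition to its post-state. Suppose that some computationally unrestricted algorithm solves the problem with $q$ queries. Then one explicit algorithm, given $q$ and a SAT oracle, solves it in expected time polynomial in $q$ and the input size.

Our main result concerns *Hoare queries*, the model that Feldman, Immerman, Sagiv and Shoham introduced to capture IC3/PDR and ICE learning. Take any propositional interpolation problem of size $m$ whose interpolants need circuits of size $s$. We construct a language for which $\mathrm{poly}(m)$ queries suffice, yet every Hoare-query or interpolation-query algorithm needs queries of total length $s^{\Omega(1)}/\mathrm{poly}(m)$. Thus, unless Craig interpolants always have polynomial-size circuits, all algorithms in these models are superpolynomially slower than ours on a family of languages. Such a conclusion is impossible without assuming or proving $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

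Under the same assumption on interpolants, a second family separates the running time of Hoare-query algorithms from that of ICE learning. We also refute, unconditionally, the conjecture of Feldman et al. on Hoare queries of polynomial length.

## 1 Introduction

SAT-based verification algorithms such as IC3/PDR [7, 13], interpolation [29] and ICE learning [21] access a transition relation $\delta$ through a narrow interface. Feldman, Immerman, Sagiv and Shoham [14] formalized it as the *Hoare-query model*, in which an algorithm chooses $\alpha,\beta$ and learns whether $\{\alpha\}\delta\{\beta\}$ is valid. They proved that inferring short CNF invariants requires exponentially many queries, even with unlimited computational power, and concluded that generalization is mostly a problem of obtaining information. They also proved that, on a special class of systems, Hoare queries obtain information exponentially faster than the inductiveness checks of ICE learning.

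This leaves the converse question. When enough information can be obtained with few queries, can it be obtained and used efficiently?

**Inference for a language.** As in template-based inference [27], we fix a language $\mathcal L$ of candidate invariants. An algorithm must accept every system that has an inductive invariant in $\mathcal L$ and reject every unsafe system. This is the promise version of inference from [14, §4]. The transition relation is arbitrary, so the complexity is a property of $\mathcal L$.

**Query length.** An algorithm has to write down its queries. Their total length therefore bounds its running time from below, whatever solvers it uses for its own reasoning. The one conjecture in [14] is about this resource: it proposes that limiting Hoare queries to polynomial length makes a certain class of short programs hard.

**Results.** We address three questions.

1. Is there a SAT-based algorithm whose *running time* matches, up to a polynomial, the optimal *number of queries* for every language?
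2. Can such an algorithm work, like PDR, through Hoare queries?
3. When the systems are unrestricted, do Hoare queries still have an advantage over inductiveness checks?

Our contributions are as follows.

- We answer question 1 affirmatively, by a randomized algorithm that uses two-state queries and is given a bound on the query complexity (§5).
- We answer question 2 negatively, assuming that Craig interpolants do not always have polynomial-size circuits (§6). The lower bound holds for randomized, computationally unrestricted algorithms and for systems of polynomial size. It extends to the interpolation-query model of [14].
- We answer question 3 in two parts. Hoare queries save at most a polynomial factor in the number of queries (§5). Under the same assumption, they can save a superpolynomial factor in time (§7).
- The algorithm of §5 proves safety without producing an inductive invariant. We show that this is unavoidable even for white-box algorithms, assuming subexponentially hard interpolants and that the polynomial hierarchy does not collapse (§7.3).
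- We refute the conjecture of [14], and prove unconditionally the lower bound for short programs that it was meant to imply (§8).

The separating languages are constructed for the purpose, by a probabilistic argument. Their members are polynomial-size circuits, and we do not obtain separations for CNF languages.

## 2 Overview

### 2.1 Example: A Counter

Consider an $n$-bit counter that starts at $0$, is incremented at each step, and is bad at $2^n-1$. Let the candidates be $x\le v$ for $v<2^n-1$. The system is unsafe, but deleting the single transition $v\to v+1$ makes $x\le v$ an invariant. Each transition refutes only one candidate, so an algorithm must confirm nearly all of them before it can reject.

Call a transition *light* if it refutes a tiny fraction of the candidates, and *heavy* otherwise. An error trace made of light transitions forces many queries. If no such trace exists, however the candidates are weighted, then every unsafe system has a heavy transition.

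### 2.2 Refuting Many Candidates at Once

This suggests an algorithm. Sample candidates $c_1,\dots,c_u$ that have not been refuted, and ask for a transition satisfying
$$\#\{t : c_t\wedge\neg c_t'\}\ \ge\ \theta u. \tag{1}$$
If there is one, many candidates are eliminated. If there is none, and no initial or bad state refutes many candidates either, the system is safe. We show in §5 that this algorithm is optimal up to a polynomial.

### 2.3 Heavy Transitions Can Be Hidden

A Hoare query searches for a transition in a product set $\alpha\times\neg\beta$, and (1) is not a product. A query whose product contains a light transition may be answered by that transition. So the question is: ***can short formulas describe products that capture the heavy transitions and avoid the light ones?***

Our main result is that they cannot when interpolants are hard. The hard system is a binary countdown. Each candidate reads one bit of the counter, and exponentially few read the last bit. Decrementing the last bit is light, and a borrow $10\dots0\to01\dots1$ at a high position is heavy.

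A vector $r$ in the state determines which candidates read a given bit. Next to the borrows we place *decoys*, which perform the same update but replace $r$ by a nearly opposite vector. Decoys are light, because candidates that read the cleared bit switch to reading a lower bit, which has just been set. By concentration of measure, a product that avoids all decoys contains the borrow for very few values of $r$.

Only one value of $r$ allows the countdown to continue. It is determined by a *tag* in the state, and computing it from the tag is as hard as interpolation. Long formulas can compute it, while short ones cannot do better than guess. The remaining work is to show that the decoys do not create a light error trace under any weighting of the candidates.

## 3 Background

**Systems and invariants.** A *state* is a valuation of $n$ Boolean variables. A *system* $(\mathit{Init},\delta,\mathit{Bad})$ is *unsafe* if it has an *error trace*, a path of transitions from an initial state to a bad state. A formula $I$ is an *inductive invariant* if $\mathit{Init}\Rightarrow I$, $I\wedge\delta\Rightarrow I'$ and $I\Rightarrow\neg\mathit{Bad}$. Formulas are represented as Boolean circuits, and their length is the number of gates.

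**Interpolants.** An *interpolation problem* of size $m$ is a pair of circuits $A_+(z,y),A_-(z,y)$, with at most $m$ gates and variables in total, such that the sets $P_\pm=\{z:\exists y.\,A_\pm(z,y)\}$ are disjoint. An *interpolant* is a circuit that is true on $P_+$ and false on $P_-$. The *complexity* $s$ of the problem is the least size of an interpolant.

We say that *interpolants are hard* if $s$ is not bounded by any polynomial in $m$. This holds if $\mathrm{NP}\cap\mathrm{coNP}\not\subseteq\mathrm{P/poly}$ [30]. It also holds if there are one-way functions secure against circuits [23, 31]. Interpolants are *subexponentially hard* if, for some $\gamma>0$ and all large $m$, some problem of size $m$ has $s\ge2^{m^\gamma}$.

**Tools.** We use the minimax theorem and the Chernoff, Hoeffding and McDiarmid inequalities. A sum $X$ of $N$ independent uniform signs satisfies
$$\Pr[X\ge t]\le e^{-t^2/2N}\quad(t\ge 0),\qquad \Pr[X^2\ge N/4]\ge 3/16, \tag{2}$$
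where the second bound is the Paley–Zygmund inequality with $\mathbb E X^4\le3N^2$. We also use that a satisfying assignment of a satisfiable circuit can be sampled uniformly, in expected polynomial time, with a SAT oracle [4].

## 4 Invariant Inference with Queries

**Definition 4.1 (Inference for a Language).** A *language* $\mathcal L$ is given by a circuit $\Phi(w,x)$, its *template*. Its candidates are $c_w=\Phi(w,\cdot)$, for *indices* $w\in W=\{0,1\}^a$. Its size $|\mathcal L|$ is $|\Phi|+a+n$. An algorithm solves *$\mathcal L$-inference* if it returns *yes* whenever some $c_w$ is an inductive invariant of the input system, and *no* whenever the system is unsafe.

Algorithms are given $\mathcal L$, $\mathit{Init}$ and $\mathit{Bad}$, and access $\delta$ only through queries. They may be randomized, with error at most $1/3$. The first three kinds of queries below are from [14].

- An **inductiveness query** is a formula $\alpha$ with $\mathit{Init}\Rightarrow\alpha\Rightarrow\neg\mathit{Bad}$. The answer is that $\alpha$ is inductive, or a transition that leaves $\alpha$.
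- A **Hoare query** $\{\alpha\}\delta\{\beta\}$ asks whether $\alpha\wedge\delta\wedge\neg\beta'$ is unsatisfiable.
- An **interpolation query** $(\alpha,\beta,k_1,k_2)$ asks whether $\{\alpha\}\delta^{k_1+k_2}\{\beta\}$ is valid. If so, the answer includes some $\rho$ for which $\{\alpha\}\delta^{k_1}\{\rho\}$ and $\{\rho\}\delta^{k_2}\{\beta\}$ are valid.
- A **transition query** asks whether $\delta\wedge\psi$ is satisfiable, for a formula $\psi$ over both copies of the variables.

A transition query is a Hoare query whose postcondition may mention the old values of the variables. With either kind, a witnessing transition can be extracted by $2n$ more queries that fix one bit at a time. In particular, Hoare queries simulate inductiveness queries with polynomial overhead.

**Complexity.** The *query complexity* of an algorithm is the number of its queries. Its *length complexity* is their total length, where each query counts at least $1$ and an interpolation query is also charged $k_1+k_2$. As in [14], both are worst-case over systems and over the permitted answers.

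**Notation.** Let $W_\sigma=\{w:\sigma\models c_w\}$. A pair of states $(\sigma,\tau)$ *refutes* the indices in $W_\sigma\setminus W_\tau$. For a distribution $\mu$ on $W$, put
$$d_\mu(\sigma,\tau)=\mu(W_\sigma\setminus W_\tau).$$
We omit $\mu$ when it is clear. The function $d$ satisfies the triangle inequality, and
$$d(\tau,\sigma)-d(\sigma,\tau)=\mu(W_\tau)-\mu(W_\sigma). \tag{3}$$

**Definition 4.2 (Chain Number).** The *chain number* $\chi(\mathcal L)$ is the least $\chi\ge1$ such that, for every $\mu$ and every sequence of states $\sigma_0,\dots,\sigma_N$,
$$d_\mu(\sigma_0,\sigma_N)\le\chi\cdot\max_t d_\mu(\sigma_t,\sigma_{t+1}).$$

It suffices to consider the case $d_\mu(\sigma_0,\sigma_N)=1$, because conditioning $\mu$ on $W_{\sigma_0}\setminus W_{\sigma_N}$ can only increase the ratio of the left side to the maximum.

## 5 An Optimal Algorithm from Transition Queries

**Theorem 5.1.** *Suppose that some algorithm, even a computationally unrestricted one, solves $\mathcal L$-inference with $q\ge1$ inductiveness, Hoare or transition queries. Then Algorithm 1 with $\theta=1/(3q+2)$ solves it without error. It uses transition queries and a SAT oracle, and its expected time is polynomial in $q$, $|\mathcal L|$, $|\mathit{Init}|$ and $|\mathit{Bad}|$.*

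The theorem follows from Lemmas 5.2 and 5.4. The first adapts the adversary argument of [14, §6].

**Lemma 5.2.** *Under the hypothesis of Theorem 5.1, $\chi(\mathcal L)\le3q$.*

*Proof.* Take $\mu$ and $\sigma_0,\dots,\sigma_N$ with $d(\sigma_0,\sigma_N)=1$, and let $\eta$ be the largest value of $d$ on a step. The system with initial state $\sigma_0$, bad state $\sigma_N$ and these steps as its relation $\delta$ is unsafe. For $w\sim\mu$, the relation $\delta\wedge(c_w\to c_w')$ has the invariant $c_w$.

Fix the algorithm's coins, and fix a witness for each query on $\delta$ that has one. The same answers are correct for the smaller relation unless a witness refutes $w$, which has probability at most $q\eta$. The two acceptance probabilities differ by at least $1/3$, so $\eta\ge1/(3q)$. ∎

An *example* is an initial state, a bad state or a transition. An initial state $\sigma$ refutes the indices outside $W_\sigma$, and a bad state refutes those in $W_\sigma$.

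**Algorithm 1.** Inference from transition queries, with parameter $\theta$.

```
1  V ← W                      // represented by the examples found so far
2  while V ≠ ∅ do
3      draw u = ⌈24n/θ⌉ independent uniform samples from V
4      find an example e of the system that refutes at least θu samples
5      if there is none then return yes
6      remove from V the indices that e refutes
7  return no
```

Line 4 takes two SAT calls and the transition query (1), followed by witness extraction. Call a sample *good* if every state or pair of states that, viewed as an example, refutes a $\theta$ fraction of the sample also refutes a $\theta/2$ fraction of $V$.

**Lemma 5.3.** *The sample is good with probability at least $1/2$.*

*Proof.* There are at most $3\cdot4^n$ possible examples. By the Chernoff bound, each violates the condition with probability at most $e^{-\theta u/6}\le e^{-4n}$. ∎

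**Lemma 5.4.** *If $\theta\le1/(\chi(\mathcal L)+2)$, then Algorithm 1 is correct and performs $O(a/\theta)$ iterations in expectation.*

*Proof.* No example refutes an inductive invariant, so *no* is a correct answer. Suppose that the algorithm returns *yes* although there is an error trace $\sigma_0,\dots,\sigma_N$. Under the empirical distribution of the last sample, every step has $d<\theta$, while $d(\sigma_0,\sigma_N)>1-2\theta\ge\chi\theta$. This contradicts Definition 4.2.

An iteration with a good sample either terminates or multiplies $|V|$ by at most $1-\theta/2$. The bound follows from Lemma 5.3. ∎

If length is free, inductiveness queries are nearly as good.

**Lemma 5.5.** *$\mathcal L$-inference can be solved with $O(a\chi)$ inductiveness queries, where $\chi=\chi(\mathcal L)$. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, their length can be taken polynomial in $\chi$, $|\mathcal L|$ and $|\mathit{Init}|$.*

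*Proof.* Let $V$ consist of the indices refuted by no initial state, no bad state and no counterexample seen so far. If $V=\emptyset$, return *no*. Otherwise choose a good sample for $\theta=1/\chi$, with empirical distribution $\mu$. Let $H$ be the set of states reachable from $\mathit{Init}$ along pairs with $d_\mu<1/\chi$. By Definition 4.2, $H$ contains no bad state.

Query $H$. If it is inductive, return *yes*. Otherwise the counterexample has $d_\mu\ge1/\chi$, so it eliminates a $1/(2\chi)$ fraction of $V$. For the last claim, membership in $H$ is decidable in polynomial space from the sample, $\theta$, $\Phi$ and $\mathit{Init}$. ∎

Thus inductiveness, Hoare and transition queries all have the same query complexity, up to factors polynomial in $|\mathcal L|$. The next two sections separate their length complexities.

## 6 The Length Complexity of Hoare-Query Algorithms

**Theorem 6.1.** *There are a constant $c>0$ and a polynomial $p$ with the following property. For every interpolation problem of size $m$ and complexity $s$, there is a language $\mathcal L_1$ of size at most $p(m)$ such that:*

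1. *$\chi(\mathcal L_1)\le p(m)$. Hence polynomially many inductiveness queries solve $\mathcal L_1$-inference, and Algorithm 1 solves it in expected polynomial time with a SAT oracle.*
2. *Every Hoare-query or interpolation-query algorithm for $\mathcal L_1$-inference has length complexity at least $s^c/p(m)$. This holds even if it is randomized, computationally unrestricted, and only required to handle systems of size at most $p(m)$.*

The lower bound is superpolynomial if interpolants are hard. It is $2^{m^{\Omega(1)}}$ if they are subexponentially hard. By Lemma 5.5, any superpolynomial separation of this kind implies $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.

### 6.1 A Hard Language

Let $C$ be a sufficiently large constant, and let $a$ be the largest integer with $Cm2^{129a}<s$. We assume $a\ge1$, since otherwise the lower bound is vacuous. Note that $a=O(m)$. Put $\varepsilon=2^{-64a}$.

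**Lemma 6.2.** *There are distributions $\mathcal D_+$ on $P_+$ and $\mathcal D_-$ on $P_-$ that no circuit of size $2^{a+1}$ distinguishes with advantage greater than $\varepsilon$.*

*Proof.* Otherwise the minimax theorem gives a random circuit $J$, of size $O(2^a)$, with $\mathbb EJ(z_+)-\mathbb EJ(z_-)>\varepsilon$ for all $z_\pm\in P_\pm$. By Hoeffding's inequality, the average of some $O(m/\varepsilon^2)$ such circuits is within $\varepsilon/3$ of $\mathbb EJ$ on all inputs. Comparing this average to a threshold gives an interpolant of size $O(m2^{129a})$, contrary to the choice of $a$. ∎

**Tags and nodes.** Set
$$R=32a,\qquad D=R^3,\qquad \kappa=2R^2.$$
A *tag* is an array $Z=(z_{i,j})_{i\le R,\,j\le D}$ of inputs $z$ of the interpolation problem. A *node* is a triple $\nu=(Z,i,r)$, with *level* $i\le R$ and $r\in\{\pm1\}^D$. It is *genuine* if $z_{i,j}\in P_{r_j}$ for every $j$. Each tag has at most one genuine node at each level.

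We use random vectors $g(w,Z,i)\in\{\pm1\}^D$ and random bits $h(w,\nu)$, which are fixed below. The node $\nu=(Z,i,r)$ *catches* $w$ if
$$\langle g(w,Z,i),r\rangle\ge\sqrt D/2\quad\text{and}\quad h(w,\nu)=1.$$

**The language.** A state consists of:

- a tag $Z$ and a *depth* $i\in\{1,\dots,R\}$;
- vectors $r_1,\dots,r_R\in\{\pm1\}^D$ and witnesses $y_{t,j}$;
- a counter $\ell=\ell_1\dots\ell_{R+1}$, most significant bit first.

Its nodes are $\nu_t=(Z,t,r_t)$ for $t\le i$. It is *well-formed* if its witnesses certify, through $A_\pm$, that $\nu_1,\dots,\nu_{i-1}$ are genuine. The last node $\nu_i$ need not be genuine.

The candidate $c_w$ is false on ill-formed states. On a well-formed state its value is $\ell_t$, where $t$ is the least level such that $\nu_t$ catches $w$. If no node catches $w$, its value is $\ell_{R+1}$.

**The light transitions.** Let $\mathit{Init}$ and $\mathit{Bad}$ be the well-formed states with $\ell=1\dots1$ and $\ell=0\dots0$, respectively. Every $c_w$ contains $\mathit{Init}$ and excludes $\mathit{Bad}$. The relation $\delta_0$ consists of three kinds of transitions between well-formed states with the same tag.

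- *Zoom.* The counters are equal. With $i$ the smaller of the two depths, the states share $r_1,\dots,r_i$, and $\ell_{i+1}=\dots=\ell_{R+1}$.
- *Tick.* Both depths are $R$, and the states share $r_1,\dots,r_R$. The counter changes from $\pi1$ to $\pi0$, for some prefix $\pi$.
- *Decoy.* Both depths are $i$, and the states share $r_1,\dots,r_{i-1}$. The counter changes from $\pi10\dots0$ to $\pi01\dots1$, with $|\pi|=i-1$. The vectors $r_i$ and $r_i'$ agree in at most $\kappa$ coordinates.

**Speculative states.** A well-formed state of depth $i$ is *speculative* if $\nu_i$ is not genuine and $\ell_i\ne\ell_{R+1}$. We then call $\nu_i$ its *free node*. Let $\hat\sigma$ be the result of overwriting $\ell_i$ by $\ell_{R+1}$ if $\sigma$ is speculative, and let $\hat\sigma=\sigma$ otherwise. Three facts follow from the definitions.

- **(F1)** For each tag $Z$, partition $W$ into at most $R+1$ cells according to the first level, if any, at which a genuine node of $Z$ catches $w$. For every $\sigma$ with tag $Z$, the set $W_{\hat\sigma}$ is a union of cells. In particular, it does not depend on $h$ at non-genuine nodes.
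- **(F2)** All states with a given free node have the same nodes. So their sets $W_\sigma$ are unions of cells of one partition with at most $R+1$ cells.
- **(F3)** If $\sigma$ has free node $\nu$ and $h(w,\nu)=0$, then $c_w(\sigma)=c_w(\hat\sigma)$.

**Fixing the random bits.** Set
$$k=8a,\qquad \theta=\frac1{16k^2(R+1)^2},\qquad K=\frac{6a}\theta.$$
We define three kinds of *tests* that an index $w$ may pass.

- **(T1)** For a transition of $\delta_0$: the transition refutes $w$.
- **(T2)** For $k$ states with distinct tags: let $X$ be the fraction of them that satisfy $c_w$. The test is $X\ge3/4$ if $\mathbb EX\le1/2$, and $X\le1/4$ otherwise. The expectation is over uniformly random bits, and does not depend on $w$.
- **(T3)** For $K$ pairs $(\sigma_j,\tau_j)$, no two of which share a free node: at least $3a$ of the pairs $(\hat\sigma_j,\hat\tau_j)$ refute $w$, but none of the pairs $(\sigma_j,\tau_j)$ does.

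**Lemma 6.3.** *For some $M=\mathrm{poly}(m)$, the functions $g,h$ can be chosen to have circuits of size $\mathrm{poly}(m)$ and so that each test is passed by fewer than $M$ indices.*

*Proof.* We first show that, with uniformly random bits, a fixed index passes a fixed test with probability at most $2^{-a}$.

For (T1), a zoom refutes no index. A tick refutes $w$ only if none of its $R$ nodes catches $w$. By (2), each node catches $w$ with probability at least $3/64$, independently, so the probability is at most $e^{-3R/64}\le2^{-a}$. A decoy refutes $w$ only if the last nodes of both states catch $w$. In that case $\langle g(w,Z,i),(r_i+r_i')/2\rangle\ge\sqrt D/2$. The left side is a sum of at most $\kappa$ signs, so the probability is at most $e^{-D/8\kappa}=e^{-2a}$.

For (T2), distinct tags use disjoint random bits. Hoeffding's inequality gives the bound $e^{-k/8}\le2^{-a}$.

For (T3), condition on everything except $h$ at non-genuine nodes. By (F1), this determines the $j$ for which $(\hat\sigma_j,\hat\tau_j)$ refutes $w$. For each such $j$, independently, $h(w,\cdot)$ vanishes on the pair's free nodes with probability at least $1/4$. When it does, $(\sigma_j,\tau_j)$ refutes $w$ by (F3). The probability of passing is therefore at most $(3/4)^{3a}\le2^{-a}$.

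There are at most $2^J$ tests, with $J=\mathrm{poly}(m)$, and each reads $\mathrm{poly}(m)$ bits per index. Let $M=J+3$. Generate the bits of $g,h$ from a random polynomial over a binary field, of degree $\mathrm{poly}(m)$ large enough that the bits a test reads on any $M$ indices are independent. The probability that some test is passed by $M$ indices is at most
$$2^J\binom{2^a}M2^{-aM}\le\frac{2^J}{M!}\le\frac14.\qquad∎$$

Fix such $g,h$. This defines $\mathcal L_1$, apart from some ignored variables added in §6.4.

### 6.2 Upper Bound's Proof

We need two lemmas.

**Lemma 6.4.** *Suppose that each of $W_{\sigma_0},\dots,W_{\sigma_N}$ is a union of cells of one of $e$ partitions of $W$, each with at most $b$ cells. Then $d(\sigma_0,\sigma_N)\le(eb)^2\max_td(\sigma_t,\sigma_{t+1})$.*

*Proof.* Every index refuted by $(\sigma_0,\sigma_N)$ is refuted by some step. It lies in one cell of each of the two partitions used at that step, and the step refutes the whole intersection of these cells. There are at most $(eb)^2$ such intersections. ∎

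**Lemma 6.5.** *Suppose that $\mu$ gives every index weight at most $1/(8M)$, and that $3/8\le\mu(W_\sigma)\le5/8$. Then the states $\tau$ with $d(\sigma,\tau)\le1/16$ and $d(\tau,\sigma)\le1/16$ have fewer than $k$ distinct tags.*

*Proof.* Otherwise take $k$ such states with distinct tags, and define $X$ as in (T2). By Markov's inequality, the indices in $W_\sigma$ with $X<3/4$ have measure at most $1/4$. Hence $\mu(X\ge3/4)\ge1/8$. Arguing in the complement of $W_\sigma$ gives $\mu(X\le1/4)\ge1/8$. Both sets have at least $M$ elements, contradicting Lemma 6.3. ∎

*Proof of Theorem 6.1(1).* Put
$$\eta'=\frac\theta{4K},\qquad \eta=\min\Big\{\frac{\eta'}{(2K(R+1))^2},\ \frac\theta{4M}\Big\}.$$
We show that $\chi(\mathcal L_1)\le1/\eta$, which is polynomial in $m$.

Suppose that $d(\sigma_0,\sigma_N)=1$ and every step has $d\le\eta$. Each index in the support of $\mu$ is refuted by some step, so it has weight at most $\eta$. Prepending a state of $\mathit{Init}$ and appending a state of $\mathit{Bad}$ adds only steps with $d=0$. We may thus assume that $W_{\sigma_0}=W$, $W_{\sigma_N}=\emptyset$, and neither endpoint is speculative.

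*Step 1: few free nodes matter.* Call a pair of states $(\sigma,\tau)$ *skewed* if $d(\sigma,\tau)\le\eta'$ and $d(\hat\sigma,\hat\tau)>\theta$. Since $\eta'<\theta$, a skewed pair has a free node. Take a maximal family of skewed pairs in which no two share a free node.

Suppose that the family contains $K$ pairs $(\sigma_j,\tau_j)$. The number of $j$ for which $(\hat\sigma_j,\hat\tau_j)$ refutes $w$ is at most $K$, and its $\mu$-mean exceeds $K\theta=6a$. So it is at least $3a$ on a set of measure at least $3a/K=\theta/2$. The indices refuted by some $(\sigma_j,\tau_j)$ have measure at most $K\eta'=\theta/4$. Hence the indices passing (T3) have measure at least $\theta/4\ge M\eta$. There are at least $M$ of them, contradicting Lemma 6.3.

The set $E$ of free nodes of the family therefore has at most $2K-2$ elements. By maximality, every skewed pair has a free node in $E$.

*Step 2: removing speculation.* Delete from the sequence all states whose free node is in $E$. Let $\sigma,\tau$ be consecutive surviving states. Apply Lemma 6.4 to the segment from $\sigma$ to $\tau$, using the partitions of (F2) for $E$ and a two-cell partition for each endpoint. This gives
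$$d(\sigma,\tau)\le(2K(R+1))^2\eta\le\eta'.$$
The pair has no free node in $E$, so it is not skewed, and $d(\hat\sigma,\hat\tau)\le\theta$.

Replace every surviving state $\sigma$ by $\hat\sigma$. We obtain a sequence $\tau_0,\tau_1,\dots$ that starts with the set $W$, ends with the set $\emptyset$, and has $d\le\theta$ on every step.

*Step 3: few tags matter.* Let $t_0$ be the last position with $\mu(W_{\tau_{t_0}})\ge1/2$. This measure is at most $1/2+\theta\le5/8$. Let $t_1$ be the first later position with $d(\tau_{t_0},\tau_{t_1})>1/16$.

For $t_0\le t<t_1$ we have $d(\tau_{t_0},\tau_t)\le1/16$, and also $d(\tau_t,\tau_{t_0})\le1/16$ by (3). By Lemma 6.5, the states $\tau_{t_0},\dots,\tau_{t_1}$ have at most $k$ tags. Lemma 6.4, with the partitions of (F1), now gives
$$d(\tau_{t_0},\tau_{t_1})\le k^2(R+1)^2\theta=1/16,$$
a contradiction. The algorithmic claims follow from Lemmas 5.4 and 5.5. ∎

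### 6.3 Lower Bound's Proof

We construct a random unsafe extension of $\delta_0$ that short Hoare queries do not distinguish from $\delta_0$.

Choose $r_1,\dots,r_R$ uniformly. Draw the entries of a tag $Z$ independently, taking $z_{i,j}$ from $\mathcal D_+$ or $\mathcal D_-$ according to the $j$-th coordinate of $r_i$. Let $y_{i,j}$ be a fixed witness for $z_{i,j}$. Let $\sigma(\ell,i)$ be the state with tag $Z$, counter $\ell$ and depth $i$ that contains $r_1,\dots,r_i$ and the witnesses for levels $1,\dots,i-1$. Its other fields hold a default value.

For each counter value $\ell=\pi10\dots0$ with $|\pi|=i-1$ and $i\le R$, call
$$\sigma(\ell,i)\to\sigma(\ell-1,i)$$
a *borrow*. There are fewer than $2^R$ borrows. Let $\delta_Z$ be $\delta_0$ together with the borrows. It has a circuit of size $\mathrm{poly}(m)$.

The system $(\mathit{Init},\delta_Z,\mathit{Bad})$ is unsafe. Indeed, for every $\ell>0$ there is a path from $\sigma(\ell,R)$ to $\sigma(\ell-1,R)$. It is a tick if $\ell$ is odd. Otherwise it is a zoom, a borrow and another zoom.

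**Lemma 6.6.** *Let $\{\alpha\}\delta_0\{\beta\}$ be valid, with $|\alpha|+|\beta|\le2^a$. Each fixed borrow violates the triple with probability at most $D\varepsilon+e^{-2R}$.*

*Proof.* Let the borrow have depth $i$. Neither of its states contains a witness for level $i$. Replace $z_{i,1},\dots,z_{i,D}$, one at a time, by fresh samples from $\mathcal D_+$. For each replacement, once all other choices are fixed, the event that the triple is violated is computed from $z_{i,j}$ by a circuit of size at most $2^{a+1}$. By Lemma 6.2, the probability changes by at most $D\varepsilon$ in total.

After the replacement the two states are still well-formed, and $r_i$ is independent of their other fields. Fix those fields, and write the states as $\sigma[r]$ and $\tau[r]$, where $r=r_i$. Let
$$F=\{r\in\{\pm1\}^D:\ \sigma[r]\models\alpha,\ \tau[r]\not\models\beta\}.$$
For $r,r'\in F$, the pair $(\sigma[r],\tau[r'])$ violates the triple, so it is not a decoy. Hence $r$ and $r'$ agree in more than $\kappa$ coordinates.

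If $F\neq\emptyset$, the Hamming distance to $F$ is therefore $0$ on $F$ and greater than $\kappa$ on $-F$. On one of these two sets it differs from its mean by at least $\kappa/2$. The sets have equal size, so by McDiarmid's inequality $F$ has density at most $e^{-\kappa^2/2D}=e^{-2R}$. ∎

*Proof of Theorem 6.1(2) for Hoare queries.* Suppose that an algorithm has length complexity at most $T=2^a/(10M)$. Fix its coins and run it on $\delta_0$, stopping if it would exceed $T$. We compare this run with two others.

First, for a uniform index $w$, the relation $\delta_0\wedge(c_w\to c_w')$ has the invariant $c_w$. Triples valid for $\delta_0$ remain valid. Each invalid triple has a witness in $\delta_0$, which by (T1) refutes fewer than $M$ indices. So all answers are unchanged with probability at least $1-TM/2^a=0.9$.

Second, consider $\delta_Z$. Invalid triples remain invalid. By Lemma 6.6, some valid triple of the run becomes invalid with probability at most
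$$2^a\cdot2^R(D\varepsilon+e^{-2R})\le(R^3+1)2^{-31a}<0.1.$$

Averaging over the coins, the acceptance probabilities on these safe and unsafe systems differ by at most $0.2$. Correctness requires a difference of at least $1/3$. Thus the length complexity exceeds $T$, and $T\ge s^{1/129}/\mathrm{poly}(m)$. ∎

### 6.4 Extension to Interpolation-Based Algorithms

Add to the state a clock $t\in\{0,\dots,\Delta-1\}$, where $\Delta=2^a$. The candidates, $\mathit{Init}$ and $\mathit{Bad}$ ignore the clock, so the chain number is unchanged.

For a relation $\delta$ over the old variables, define $\delta^+$ as follows. If $t<\Delta-1$, it only increments $t$. If $t=\Delta-1$, it takes a step of $\delta$ and resets $t$ to $0$. This transformation preserves unsafety and preserves the invariants $c_w$.

Consider an interpolation query on $\delta^+$ with $l=k_1+k_2\le\Delta$. A path of $l$ steps takes exactly one step of $\delta$ if it starts at a time $t\ge\Delta-l$, and takes none otherwise. The query is therefore valid exactly when a condition independent of $\delta$ holds and the $l$ triples
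$$\{\alpha|_t\}\ \delta\ \{\beta|_{t+l-\Delta}\},\qquad \Delta-l\le t<\Delta,$$
are valid. Here the subscript fixes the clock.

In that case let $\delta_*\supseteq\delta$ be the largest relation satisfying these triples. The query is valid for $\delta_*^+$ too. So the $k_1$-step image of $\alpha$ under $\delta_*^+$ is a permitted interpolant, and it depends only on the query.

An interpolation-query algorithm of length complexity $T\le\Delta$ thus yields a Hoare-query algorithm over the old variables of length complexity at most $T^2$. A Hoare query on $\delta^+$ is the special case $l=1$. With §6.3, this proves Theorem 6.1. ∎

## 7 The Power of Short Hoare Queries

Although short Hoare queries are not optimal, they are stronger than short inductiveness queries, with no restriction on the systems.

**Theorem 7.1.** *There are $c>0$ and a polynomial $p$ such that, for every interpolation problem of size $m$ and complexity $s$, there is a language $\mathcal L_2$ of size at most $p(m)$ for which:*

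1. *every inductiveness-query algorithm has length complexity at least $s^c/p(m)$, but*
2. *a randomized Hoare-query algorithm with a SAT oracle solves $\mathcal L_2$-inference in polynomial time.*

By Lemma 5.2, the second part implies that $\chi(\mathcal L_2)$ is polynomial.

### 7.1 Lower Bound for Inductiveness Queries

We keep $a$, $\varepsilon$, $\mathcal D_\pm$ and $k=8a$ from §6.1. A tag is now a pair $Z=(Z^0,Z^1)$ of lists of $a+1$ inputs of the interpolation problem. A list *opens to* $j\in\{0,\dots,2^a\}$ if its entries belong to $P_+$ or $P_-$ according to the bits of $j$. Each list opens to at most one number.

A state $(Z,e,j,y)$, with $e\in\{0,1\}$, is well-formed if $y$ certifies that $Z^e$ opens to $j$. The candidate $c_w$ holds if the state is well-formed and $j\le h(w,Z)$. Here
$$h(w,Z)=\sum_{t<M}h_t(Z)\,w^t$$
is computed in the field with $2^a$ elements and read as a number in $\{0,\dots,2^a-1\}$. Note that the well-formed states of one tag give at most two distinct sets $W_\sigma$.

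Let $\mathit{Init}$ and $\mathit{Bad}$ be the well-formed states with $j=0$ and $j=2^a$, respectively. Let $\delta_1$ contain all pairs of well-formed states with the same tag and $j'\le j+1$. Such a transition refutes $w$ only if $h(w,Z)=j$.

Choose the coefficient vectors $(h_t(Z))_{t<M}$ to be $k$-wise independent in $Z$ and computed by a polynomial-size circuit. The values of $h$ on any $M$ indices and $k$ tags are then uniform and independent. The counting in Lemma 6.3 applies to the tests (T1) for $\delta_1$ and (T2). So for a suitable $M=\mathrm{poly}(m)$ we can fix $h$ such that each is passed by fewer than $M$ indices. This defines $\mathcal L_2$, and Lemma 6.5 holds for it.

**Lemma 7.2.** *If $|H|\le2^a$ and $\mathit{Init}\Rightarrow H\Rightarrow\neg\mathit{Bad}$, then some transition of $\delta_1$ leaves $H$.*

*Proof.* Let $\mathcal E_j$ be the distribution of a list drawn from $\mathcal D_\pm$ according to the bits of $j$. Let $\pi_j^e$ be the probability that $H$ holds in $(Z,e,j,y)$, where $Z^e\sim\mathcal E_j$, $y$ consists of fixed witnesses for $Z^e$, and $Z^{1-e}\sim\mathcal E_0$. By Lemma 6.2, replacing this $\mathcal E_0$ by any $\mathcal E_{j'}$ changes the probability by at most $(a+1)\varepsilon$.

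Suppose that $H$ is closed under $\delta_1$. Taking $Z^e\sim\mathcal E_j$ and $Z^{1-e}\sim\mathcal E_{j+1}$ gives
$$\pi_{j+1}^{1-e}\ge\pi_j^e-2(a+1)\varepsilon.$$
But $\pi_0^e=1$ and $\pi_{2^a}^e=0$ for both $e$, while $2^{a+1}(a+1)\varepsilon<1$. This is a contradiction. ∎

*Proof of Theorem 7.1(1).* Suppose that the length complexity is at most $2^a/(10M)$. On the unsafe system $(\mathit{Init},\mathit{true},\mathit{Bad})$, answer each query by a transition from Lemma 7.2. For a uniform $w$, with probability at least $0.9$ none of these transitions refutes $w$. The same answers are then permitted for $\delta_1\wedge(c_w\to c_w')$, which has the invariant $c_w$. The acceptance probabilities differ by at most $0.1$, a contradiction. ∎

### 7.2 Upper Bound for Hoare Queries

Fix a sample $w_1,\dots,w_u$ with empirical distribution $\mu$, and write $\mu(\sigma)$ for $\mu(W_\sigma)$. Call a pair $(\sigma,\tau)$ *flat* if
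$$\mu(\tau)-\mu(\sigma)\le d(\sigma,\tau)/(32n).$$
The borrows of §6 escape detection while making many candidates true. Flat transitions cannot hide in this way.

**Lemma 7.3.** *Let $n\ge6$, and suppose that $\delta$ has a flat transition with $d=\gamma>0$. With probability at least $1/8$, polynomially many Hoare queries of polynomial length find a transition with $d\ge\gamma/(64n)$.*

*Proof.* Choose uniform signs $b_1,\dots,b_u$, and let $f(\sigma)=\sum_tb_tc_{w_t}(\sigma)$. For each of the $O(u^4)$ possible values of $(\mu(\sigma),f(\sigma),\mu(\tau),f(\tau))$, the pairs with these values form a product set. Use Hoare queries to extract a transition from each product that contains one.

Write $\bar d(\sigma,\tau)=d(\sigma,\tau)+d(\tau,\sigma)$. The difference $f(\sigma)-f(\tau)$ is a sum of $u\bar d(\sigma,\tau)$ signs. By (2), its square is at least $u\gamma/4$ for the given transition with probability at least $3/16$. Also by (2), its square is at most $4nu\bar d$ for all pairs at once, except with probability $2\cdot4^ne^{-2n}\le1/16$.

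When both events occur, the transition extracted from the product containing the given one has $\bar d\ge\gamma/(16n)$. It has the same value of $\mu(\tau)-\mu(\sigma)$, which is at most $\gamma/(32n)$. By (3), its $d$ is at least $\gamma/(64n)$. ∎

Put $\lambda=1/(2048kn)$.

**Lemma 7.4.** *For $\mathcal L_2$, suppose that $\mu$ gives every index weight at most $1/(8M)$. Every sequence of states that starts with $\mu(\sigma)>1/2$ and ends with $\mu(\sigma)<1/2-\lambda$ has a flat step with $d\ge\lambda/(2k)$.*

*Proof.* Pass to a segment with the same property whose interior states all have $\mu(\sigma)\in[1/2-\lambda,1/2]$. These states are well-formed.

If they have fewer than $k$ tags, they take at most $2k-2$ values of $\mu(\sigma)$. Some step then decreases $\mu(\sigma)$ by at least $\lambda/(2k)$. This step is flat, and by (3) it has $d\ge\lambda/(2k)$.

Otherwise, follow the interior from its first state $\sigma$ until the $k$-th tag appears. At most $2k$ distinct sets $W_\tau$ occur. Suppose that all steps of this part have $d\le1/(64k)$. Removing cycles and using the triangle inequality gives $d(\sigma,\tau)\le1/32$ for each of its states $\tau$. By (3), $d(\tau,\sigma)\le1/32+\lambda\le1/16$. This contradicts Lemma 6.5. So some step has $d>1/(64k)$. It increases $\mu(\sigma)$ by at most $\lambda\le d/(32n)$, so it is flat. ∎

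*Proof of Theorem 7.1(2).* Run Algorithm 1 with $\theta=\min\{1/(8M),\lambda/(128kn)\}$. Implement line 4 by three searches:

1. Look for a suitable initial or bad state with the SAT oracle.
2. Check each sampled candidate for closure under $\delta$ by a Hoare query, and extract any counterexample.
3. Apply the procedure of Lemma 7.3.

Use any example found that refutes a $\theta$ fraction of the sample.

Suppose that the system is unsafe and the first search fails. If some index has weight at least $\theta$, its candidate contains $\mathit{Init}$ and excludes $\mathit{Bad}$. It is then not closed under $\delta$, and the second search succeeds. Otherwise Lemma 7.4 applies to an error trace, and the third search succeeds with probability at least $1/8$.

The expected number of iterations is still $O(a/\theta)$, and *no* is still always correct. Repeating the third search $O(\log(a/\theta))$ times per iteration makes the probability of a wrong *yes* at most $0.1$. Truncating the run gives a polynomial time bound with error at most $1/3$. ∎

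### 7.3 Hardness of Producing an Invariant

When Algorithm 1 returns *yes*, its last sample is a certificate of safety. It can be checked by three SAT calls, given the bound on $\chi(\mathcal L)$. In general it cannot be efficiently turned into an inductive invariant.

**Theorem 7.5.** *Assume that interpolants are subexponentially hard. There is a family of polynomial-size languages, with polynomial chain number, that has the following property. Suppose that a randomized polynomial-time algorithm with a SAT oracle, given the template and the full text of any system with an invariant in the language, outputs an inductive invariant (any circuit) with probability at least $2/3$. Then $\Sigma_2^P\subseteq\mathrm P^{\mathrm{SAT}}/\mathrm{poly}$, and the polynomial hierarchy collapses.*

*Proof.* Extend $\mathcal L_2$ by a scratch field of $Ma$ bits, which the candidates, $\mathit{Init}$ and $\mathit{Bad}$ ignore. Given $\exists w\forall x.\,\varphi(w,x)$, choose $m$ polynomial in $|\varphi|$ so that $a\ge|\varphi|$, and pad $w$ and $x$ to $a$ bits. The template is advice. Call $w$ a *solution* if $\forall x.\,\varphi(w,x)$.

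A transition of $\delta_1$ refutes either no index or the roots of $h(\cdot,Z)-j$. There are fewer than $M$ roots, and they can be listed in polynomial time [5]. Let $\delta_\varphi$ allow a transition of $\delta_1$ if the scratch field of the pre-state lists, for each refuted index $w$, an $x$ with $\neg\varphi(w,x)$. The new scratch field is arbitrary. This relation has a polynomial-size circuit, and $c_w$ is an invariant for every solution $w$.

Suppose that a solution exists, and let $H$ be the invariant returned. For large inputs $|H|\le2^a$. Apply Lemma 7.2 to $H$ with the scratch field set to zero. With the SAT oracle we find a transition $(\sigma,\tau)$ of $\delta_1$ such that $H$ contains $(\sigma,0)$ but not $(\tau,0)$.

One of the indices that it refutes must be a solution. Otherwise $\delta_\varphi$ could fill the scratch field along the self-loop at $\sigma$ and then move to $(\tau,0)$, leaving $H$. We test each of these indices with the oracle, and accept only if one is a solution. Amplifying the success probability and fixing the coins as advice gives the inclusion. The collapse is the Karp–Lipton theorem [26] relative to SAT. ∎

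## 8 Invariant Learning & Concept Learning with Short Queries

Table 1 summarizes our results. In concept learning there is no such gap for circuits: polynomially many equivalence queries of polynomial length suffice, and they can be found with a SAT oracle [8].

**Table 1.** Number of queries, and time with a SAT oracle. The superpolynomial entries assume that interpolants are hard.

| Queries | Number, for any $\mathcal L$ | Time for $\mathcal L_2$ | Time for $\mathcal L_1$ |
|---|---|---|---|
| Inductiveness | $\chi$, up to $\mathrm{poly}(a,n)$ | superpolynomial | superpolynomial |
| Hoare | $\chi$, up to $\mathrm{poly}(a,n)$ | polynomial | superpolynomial |
| Transition | $\chi$, up to $\mathrm{poly}(a,n)$ | polynomial | polynomial |

**The conjecture on short queries.** Feldman et al. [14, Appendix B] conjectured that every Hoare-query algorithm for their class $\mathcal P_{\Sigma_2^P}$, even a computationally unrestricted one, needs superpolynomially many queries if each query has length polynomial in the size of the system. That class is too close to concept learning for this to hold.

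**Theorem 8.1.** *A computationally unrestricted algorithm identifies any system in $\mathcal P_{\Sigma_2^P}$ with Hoare queries whose number and length are polynomial in $n$ and $|\delta|$. This holds whether formulas are represented as circuits or as trees. In particular, the conjecture is false.*

*Proof.* A system in the class is deterministic and is determined by a formula $\varphi(\bar y,\bar x)$ [14, §6.1.1]. It has two flags $f_1,f_2$, called $a,b$ there. From a state satisfying $\neg f_1\wedge f_2$, one step sets $f_1$ to $\neg\varphi$ if $\bar x\ne\bar1$, and sets $f_2$ to $\neg\varphi$ if $\bar x=\bar1$.

Four Hoare queries therefore decide whether a formula $\psi$ is equivalent to $\varphi$. They split on $\psi$ and on $\bar x=\bar1$, and assert the predicted value of the relevant flag. The pre-state of a counterexample is an assignment on which $\psi$ and $\varphi$ differ. Also, $\varphi$ has a formula of size $\mathrm{poly}(n,|\delta|)$: substitute into $\delta$ such a pre-state and the successor it has when $\varphi$ is true.

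Now apply the method of [8]. Let $V$ be the set of formulas of size at most $b$ that are consistent with the counterexamples so far. By Hoeffding's inequality, the majority of some $O(n)$ members of $V$ agrees with $V$ on every assignment where three quarters of $V$ agree. Majority has polynomial-size formulas [33], so this hypothesis is short. Each counterexample to it eliminates a quarter of $V$. Doubling $b$ whenever $V$ becomes empty identifies $\varphi$ in polynomially many queries. Inference can then be decided without further queries. ∎

The purpose of the conjecture was a lower bound in terms of the size of the system. Such a bound holds unconditionally for a different class. Apply the proof of Lemma 5.2 to the counter of §2.1, with $v$ uniform. The systems involved have size $\mathrm{poly}(n)$, and each $x\le v$ is a CNF with at most $n$ clauses and only negative literals. So inference needs at least $(2^n-1)/3$ queries, of any length.

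## 9 Related Work

**Complexity of invariant inference.** The closest work is [14], which supplies the inductiveness, Hoare and interpolation models, the promise problem, and the adversary behind Lemma 5.2. Its query lower bounds concern cases in which the information is unavailable. Ours concern languages for which polynomially many inductiveness queries suffice. Its separation of Hoare queries from inductiveness queries restricts the class of systems, and Lemmas 5.2 and 5.5 show that a superpolynomial gap in the number of queries needs such a restriction. Lahiri and Qadeer [27] showed that template-based inference is $\Sigma_2^P$-complete in general.

**Upper bounds.** Houdini [18] is efficient for conjunctive invariants. Later work obtained polynomial bounds for richer invariants under the fence condition [15, 17], and related PDR to abstract interpretation [16]. The fence condition constrains reachability in the system. Theorem 5.1 places no condition on the system, and applies to every language of polynomial query complexity.

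**Learning and synthesis with queries.** The chain number is an analogue of Angluin's approximate fingerprints [3]. Algorithm 1 follows the sampling method of Bshouty et al. [8], and similar methods are used by Clarkson [10], Cai [9] and Fortnow et al. [19]. What it requires in our setting is the two-state query (1) and the stopping rule of Lemma 5.4.

**Techniques.** The use of interpolant size as a hardness assumption goes back to Mundici [30]. Lemma 6.2 is a standard minimax argument [24, 28]. The decoys form a graph of nearly opposite vectors, of the kind studied by Frankl and Rödl [20]. Destroying long threshold patterns by random bits appears in Alon et al. [1], and Lemma 7.3 uses the random-sign sketch of [2]. The hybrid argument of Lemma 7.2, and its use to extract an index from an invariant, are inspired by fingerprinting and traitor tracing [6, 12, 32]. Two-state postconditions are standard in program specification [25], and Hoare logic [22] expresses them through auxiliary variables [11].

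## 10 Conclusion

For every circuit template, a SAT-based algorithm can come within a polynomial of the information-theoretic optimum, provided that it is given a bound on that optimum and may ask about both ends of a transition at once. If interpolants are hard, no algorithm restricted to Hoare or interpolation queries has this guarantee, and inductiveness queries are weaker still. The limitation lies in the form of the queries, so no generalization heuristic within these models removes it.

Two questions remain. One is whether the separations hold for CNF languages. The other is whether the assumption on interpolants can be weakened to the necessary assumption $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$.
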